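# Lagrangian Flow Central Limit Theorems over an Infinite Time Horizon: A Sharp Threshold for Accelerated Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the normalized difference between the paths of Nesterov's method on an empirical risk and on its population risk, uniformly over the whole time axis. Let $\alpha$ be the damping parameter, $\beta$ the Hölder exponent of the population Hessian, and $\gamma$ the mean-square Hölder exponent of the loss gradient. If $\alpha\min(\beta,\gamma)>2$, we prove a central limit theorem in the supremum norm on $[0,\infty)$ and a linear representation with a polynomially small remainder. The result covers nonsmooth losses, the flow, and the discrete algorithm, with no relation between step size and sample size. The threshold is sharp. In particular, a conjecture of Wang (2017) for $\alpha=3$ is false as stated and becomes true when $\beta>2/3$. For quantile regression the flow satisfies our theorem exactly when $\alpha>4$. At $\alpha=3$ the largest distance between its sample and population flows has exact order $n^{-3/7}$.

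**Key words:** Lagrangian flow central limit theorem; Nesterov acceleration; time-uniform weak convergence; nonsmooth loss; quantile regression.

## 1 Introduction

### 1.1 Background and Motivation

An optimization algorithm run on an empirical risk produces a random path. Wang (2017, Theorems 3.1–3.3) showed that this path fluctuates around its population counterpart like $n^{-1/2}V(t)$, where $V$ is a Gaussian process solving a linear differential equation. The result is called the gradient flow central limit theorem (GF-CLT) for plain descent and the Lagrangian flow central limit theorem (LF-CLT) for the method of Nesterov (1983).

These theorems require twice differentiable losses, and the convergence is uniform only on bounded time intervals. For plain descent, with commuting Hessians, Wang also showed that $V(t)$ tends to the usual limit law of the M-estimator as $t\to\infty$. His Remark 3.4 conjectures the same for the accelerated method.

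Bounded intervals do not cover stopping times that diverge with $n$. The strongest result we know in this direction is that of Li and Giessing (2026), who prove a GF-CLT in the supremum norm on $[0,\infty)$ and allow some nonconvex risks. Their argument needs the propagator $\Pi$ of the linearized flow to satisfy $\sup_t\int_0^t\|\Pi(t,s)\|\,ds<\infty$. For the accelerated flow the propagator has size $(s/t)^{\alpha/2}$, so this integral grows linearly in $t$ for every $\alpha$.

In related work, Dombry and Duchamps (2026) obtain a functional central limit theorem for kernel gradient flow. Chen et al. (2026) expand the output of subgradient and restarted accelerated methods with a constant step size on nonsmooth risks. Attia and Koren (2021) and Sheng and Ali (2022) study the stability of accelerated methods.

### 1.2 Contributions

We extend the LF-CLT to the whole time axis and find the limit of this extension.

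- We prove a time-uniform LF-CLT when $\alpha\min(\beta,\gamma)>2$, for the flow and for the algorithm. It needs only second moments, and it does not need differentiable losses or commuting Hessians. See Theorem 3.1.
- We show that the threshold cannot be lowered for any $(\beta,\gamma)$, and we settle Wang's conjecture. See Theorems 3.2 and 3.3(i).
- For rough losses below the threshold, we find the exact rate that replaces $n^{-1/2}$. See Theorem 3.3(ii) and Section 4.

Some ingredients come from earlier work. The limiting equation is Wang's. Linearization followed by a continuity argument is also the method of Li and Giessing. Energies with a position–velocity cross term are standard, and decay of order $t^{-\alpha/2}$ for the deterministic flow is known under growth and flatness conditions (Su et al., 2016; Aujol et al., 2019).

Our proof linearizes only up to a time polynomial in $n$. After that time an energy inequality, uniform in the step size, confines the sample path. The negative results come from a Wronskian identity.

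### 1.3 Organization

Section 2 defines the algorithms and flows. Section 3 states the results, and Section 4 treats quantile regression. The proofs are in the appendix.

## 2 Differential equations for gradient descent algorithms

Fix $\alpha>0$. For a step size $\delta>0$, the *accelerated scheme driven by a force $F$* is
$$x_{k+1}=y_k-\delta F_k,\qquad y_k=x_k+b_k(x_k-x_{k-1}),\qquad b_0=0,\quad b_k=\frac{k-1}{k+\alpha-1}\ \ (k\ge1).\tag{2.1}$$
For $\delta=0$ it is the continuous-time model of Su et al. (2016),
$$\ddot x(t)+\frac{\alpha}{t}\dot x(t)+F(t)=0,\qquad \dot x(0)=0,\qquad y=x.\tag{2.2}$$
Wang considers $\alpha=3$. The *plain scheme* has $b_k\equiv0$ when $\delta>0$, and is $\dot x+F=0$, $y=x$, when $\delta=0$.

Put $h=\sqrt\delta$ for the accelerated scheme and $h=\delta$ for the plain scheme. When $\delta>0$ we identify a sequence with the step function equal to its $k$-th term on $[kh,(k+1)h)$.

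Let $g:\mathbb R^p\to\mathbb R$ be the population risk, and fix $x_0\in\mathbb R^p$. The *population path* $(X_\delta,Y_\delta)$ is the pair $(x,y)$ started at $x_0$ and driven by $F=\nabla g(y)$.

## 3 Gradient descent for stochastic optimization

### 3.1 Sample algorithms and flows

Let $U,U_1,\dots,U_n$ be i.i.d., and put
$$g(\theta)=\mathbb E\,\ell(\theta;U),\qquad \mathcal L^n(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;U_i).$$
Let $\psi(\theta;u)$ be a jointly measurable gradient or subgradient of $\ell$ in $\theta$. We impose the following conditions, with $\beta,\gamma\in(0,1]$.

**A1.** The function $g$ is convex and twice differentiable, $\nabla g$ is $L$-Lipschitz, and $\nabla^2g$ is $\beta$-Hölder on bounded sets. There is a minimizer $\check\theta$, and $H=\nabla^2g(\check\theta)$ is positive definite.

**A2.** We have $\mathbb E\psi(\theta;U)=\nabla g(\theta)$, and $\Sigma=\operatorname{Var}\psi(\check\theta;U)$ is finite. For every bounded set $\Theta$,
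$$\mathbb E\sup_{|\vartheta-\theta|\le r}|\psi(\vartheta;U)-\psi(\theta;U)|^2\le C_\Theta\, r^{2\gamma},\qquad\theta\in\Theta,\ 0<r\le1.$$

**A3.** Either every $\ell(\cdot;u)$ is convex, or every $\ell(\cdot;u)$ is twice continuously differentiable and $\psi(\cdot;U)$ has a square-integrable Lipschitz constant.

Condition A2 is the $L^2$-continuity condition of Andrews (1994). Wang's conditions on $\mathbb R^p$ imply A1–A3 with $\gamma=1$, except that he assumes $\nabla^2g$ only continuous.

The *sample path* $(X^n_\delta,Y^n_\delta)$ starts at $x_0$ and is driven by a force $F\in\partial\mathcal L^n(y)$. Here $\partial$ is the subdifferential, or the gradient in the smooth case. For $\delta=0$ the equation is required almost everywhere, with $\dot x$ locally Lipschitz in the accelerated case and $x$ locally Lipschitz in the plain case. Such solutions exist by Moreau approximation and the Arzelà–Ascoli theorem. Our results hold for every choice of solution and of subgradients.

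Define
$$V^n_\delta=\sqrt n\,(X^n_\delta-X_\delta),\qquad G_n(\theta)=\frac1{\sqrt n}\sum_{i=1}^n\{\psi(\theta;U_i)-\nabla g(\theta)\}.$$
Let $Z$ be the continuous centered Gaussian field with the covariance of $G_n$; it exists by Lemma 5.3.

For a locally bounded measurable field $\phi$, let $\Lambda_\delta\phi$ be the path started at $0$ and driven by
$$F(t)=\nabla^2g(Y_\delta(t))\,y(t)+\phi(Y_\delta(t)).$$
The map $\Lambda_\delta$ is linear and deterministic. Put
$$V_\delta=\Lambda_\delta Z,\qquad V(\infty)=-H^{-1}Z(\check\theta)\sim N(0,H^{-1}\Sigma H^{-1}).$$
We omit the subscript when $\delta=0$. In the accelerated case $V$ is then Wang's limit process:
$$\ddot V+\frac\alpha t\dot V+\nabla^2g(X(t))V+Z(X(t))=0,\qquad V(0)=\dot V(0)=0.\tag{3.1}$$

### 3.2 Asymptotic theory over the whole time axis

Let $d_{BL}$ denote the bounded Lipschitz distance between laws on $\ell^\infty([0,\infty);\mathbb R^p)$, with outer expectations where needed.

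**Theorem 3.1.** *Assume A1–A3. Let $\kappa=\min(\beta,\gamma)$ and $0<\delta_1\le\delta_0<1/L$. Consider one of the following cases.*

*(a) The accelerated scheme with $\alpha\kappa>2$, $\delta\in[0,\delta_0]$, and $\rho=(\alpha\kappa-2)/(2\alpha+4)$.*

*(b) The accelerated scheme with any $\alpha>0$, $\delta\in[\delta_1,\delta_0]$, and any $\rho\in(0,\kappa/2)$.*

*(c) The plain scheme with $\delta\in[0,\delta_0]$ and any $\rho\in(0,\kappa/2)$.*

*For every deterministic sequence $\delta=\delta_n$ in the given range, the following hold.*

*(i) $\displaystyle\sup_{t\ge0}|V^n_\delta(t)-\Lambda_\delta G_n(t)|=O_P(n^{-\rho})$.*

*(ii) $d_{BL}(V^n_\delta,V_\delta)\to0$. For fixed $\delta$, $V^n_\delta$ therefore converges weakly to $V_\delta$ in the supremum norm on $[0,\infty)$.*

*(iii) $\displaystyle\sup_\delta\mathbb E\sup_{t\ge T}|V_\delta(t)-V(\infty)|\to0$ as $T\to\infty$. Moreover, $V^n_\delta(t_n)$ converges in distribution to $V(\infty)$ for any data-dependent times $t_n$ tending to infinity in probability.*

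**Remark 3.1.** Case (a) is the main one. For Wang's smooth losses and $\alpha=3$ it requires $\beta>2/3$, and part (iii) then gives the conjectured limit law. Wang centers the sample iterates at the flow and needs $n\delta|\log\delta|^2\to0$. We center them at the population iterates and need no such condition. Case (c) overlaps with Li and Giessing (2026) for smooth losses, and is included for comparison.

### 3.3 Sharpness of the threshold

This section concerns the accelerated flow. We first show that $\alpha\beta>2$ is needed.

**Theorem 3.2.** *Let $p=1$, $x_0\ne0$, $U\sim N(0,1)$, and $\ell(\theta;u)=g(\theta)+u\theta$, where*
$$g(0)=g'(0)=0,\qquad g''(\theta)=1+\tfrac12\operatorname{sign}(\theta)\min(|\theta|,1)^\beta .$$
*If $\alpha\beta<2$, then $\sup_t\operatorname{Var}V(t)=\infty$, so $V(t)$ has no limit in distribution. If $\alpha\beta=2$, then $V(t)$ does not converge to $V(\infty)$ in probability.*

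**Remark 3.2.** Here $1/2\le g''\le3/2$, and $G_n$ is a standard normal variable that does not depend on $\theta$. Thus A1–A3 hold with $\gamma=1$, and so do all the hypotheses on the model in Wang's Theorem 3.3. Taking $\alpha=3$ and $\beta<2/3$ disproves the conjectured accelerated version of part (3) of that theorem.

The condition $\alpha\gamma>2$ is necessary for a whole class of convex losses, in any dimension. Put
$$D(\theta;u)=\ell(\theta;u)-\ell(\check\theta;u)-\langle\psi(\check\theta;u),\theta-\check\theta\rangle .$$
The next condition says that the exponent $\gamma$ is attained at the minimizer.

**A4.** Every $\ell(\cdot;u)$ is convex, and $\mathbb E D(\theta;U)^2\ge c|\theta-\check\theta|^{2+2\gamma}$ near $\check\theta$ for some $c>0$.

**Theorem 3.3.** *Assume A1, A2 and A4, with $\gamma<\beta$ and $x_0\ne\check\theta$.*

*(i) If $\alpha\gamma<2$, then $\sup_t\mathbb E|V(t)|^2=\infty$. If $\alpha\gamma=2$, then $V(t)$ does not converge to $V(\infty)$ in probability.*

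*(ii) Suppose that $2/\beta<\alpha<2/\gamma$, and that $\psi$ is bounded on bounded sets of $\theta$, uniformly in $u$. Put*
$$r_n=n^{-\alpha/\{4+2\alpha(1-\gamma)\}}.$$
*Then*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\mathbb P\Big(K^{-1}r_n\le\sup_{t\ge0}|X^n(t)-X(t)|\le Kr_n\Big)=1 .$$

**Remark 3.3.** Every $\gamma\in(0,1)$ occurs in part (i). Let $U$ have density $4u^3$ on $(0,1)$, and let $\ell(\cdot;u)$ be the primitive, vanishing at $0$, of
$$\psi(\theta;u)=u^{\gamma-3}\max(-u,\min(\theta,u)).$$
Then $g''(\theta)=4(1-|\theta|^{1+\gamma})_+/(1+\gamma)$, so A1 holds with $\beta=1$. The expectation in A2 is at most $4\int_0^1u^{2\gamma-3}\min(r,2u)^2du\le Cr^{2\gamma}$. Also $\mathbb ED(\theta;U)^2\ge\theta^4\int_{|\theta|}^1u^{2\gamma-3}du$, which gives A4.

Together with Theorem 3.2, this shows that whenever $\alpha\min(\beta,\gamma)\le2$, Theorem 3.1(iii) fails at $\delta=0$ for some model satisfying A1–A3.

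## 4 An example: quantile regression

Let $U=(\mathsf x,\mathsf y)$, with $\mathsf x\in\mathbb R^p$ bounded. For $q\in(0,1)$ put $\rho_q(s)=s(q-1\{s<0\})$ and
$$\ell(\theta;U)=\rho_q(\mathsf y-\mathsf x'\theta)-\rho_q(\mathsf y),\qquad\psi(\theta;U)=\mathsf x\,(1\{\mathsf y<\mathsf x'\theta\}-q).$$
Suppose that the conditional density $\pi(\cdot\mid\mathsf x)$ of $\mathsf y$ is bounded and Lipschitz, uniformly in $\mathsf x$. Then $\nabla^2g(\theta)=\mathbb E[\pi(\mathsf x'\theta\mid\mathsf x)\,\mathsf x\mathsf x']$. Suppose also that this matrix is positive definite at a minimizer $\check\theta\ne x_0$.

Condition A1 holds with $\beta=1$. The supremum in A2 is at most $|\mathsf x|^21\{|\mathsf y-\mathsf x'\theta|\le r|\mathsf x|\}$, so A2 holds with $\gamma=1/2$.

Almost surely, $D(\theta;U)$ equals $|\mathsf y-\mathsf x'\theta|$ when $\mathsf y$ lies between $\mathsf x'\check\theta$ and $\mathsf x'\theta$, and is zero otherwise. Hence
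$$\mathbb ED(\theta;U)^2=\tfrac13\mathbb E\big[\pi(\mathsf x'\check\theta\mid\mathsf x)\,|\mathsf x'(\theta-\check\theta)|^3\big]+O(|\theta-\check\theta|^4).$$
The leading term is continuous and homogeneous of degree three in $\theta-\check\theta$. It vanishes only at $\check\theta$, because $H$ is positive definite. This proves A4.

Theorems 3.1 and 3.3 give the following.

| Method | $\sup_t\lvert X^n_\delta(t)-X_\delta(t)\rvert$ | Conclusion of Theorem 3.1 |
|---|---|---|
| Plain, $\delta\in[0,\delta_0]$ | $O_P(n^{-1/2})$ | holds |
| Accelerated, fixed $\delta\in(0,\delta_0]$, any $\alpha$ | $O_P(n^{-1/2})$ | holds |
| Accelerated, $\delta\in[0,\delta_0]$, $\alpha>4$ | $O_P(n^{-1/2})$ | holds |
| Accelerated flow, $2<\alpha<4$ | exact order $n^{-\alpha/(\alpha+4)}$ | fails |

Part (iii) of Theorem 3.1 fails for the flow for every $\alpha\le4$.

The exponent $3/7$ at $\alpha=3$ has an informal explanation. At time $t$ the flow oscillates with amplitude $r=t^{-3/2}$ and crosses about $nr$ kinks of $\mathcal L^n$. Its frequency therefore has a sampling error of order $(nr)^{-1/2}$. The two flows fall out of phase when $t(nr)^{-1/2}\approx1$, which happens at $r\approx n^{-3/7}$.

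## 5 Appendix: Proofs

**Convention 1.** We translate so that $\check\theta=0$ and $g(0)=0$. We write $\varepsilon=n^{-1/2}$, drop the subscript $\delta$, and put $A(t)=\nabla^2g(Y(t))$. Positive constants $c,C$ may change from line to line and do not depend on $n$, $\delta$ or time. The norm of $L^j(\mathbb P)$ is $\|\cdot\|_j$. Probability spaces are completed, so that suprema over balls in $\mathbb R^p$ are measurable.

**Convention 2.** When $h>0$, times are multiples of $h$, and $\int_0^t\varphi(s)\,ds$ means $h\sum_{kh<t}\varphi(kh)$.

**Convention 3.** The *state* of an accelerated path is $z=(x,v)$. Here $v=\dot x$ if $h=0$, while $v_0=0$ and $v_k=(x_k-x_{k-1})/h$ if $h>0$. The state of a plain path is $z=x$. In all cases $|y|\le C|z|$. The states of the population path, the sample path and $\Lambda\phi$ are $\bar z$, $z^n$ and $z_\phi$.

**Convention 4.** We put $a=\alpha/2$, except in cases (b) and (c) of Theorem 3.1. In those cases $a>1/\kappa$ is an arbitrary fixed number.

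### 5.1 Deterministic estimates

**Lemma 5.1.** *Assume A1.*

*(i) The population path satisfies $|\bar z(t)|\le C(1+t)^{-a}$.*

*(ii) A path driven by $F=Hy$ from time $s$ onward satisfies $|z(t)|\le C\{(1+s)/(1+t)\}^a|z(s)|$ for $t\ge s$.*

*(iii) There are constants $T_0,C_0$ with the following property. Let $f$ be convex on an open ball $B$ centered at $0$, with $|\xi-Hy|\le e$ for all $y\in B$ and $\xi\in\partial f(y)$. Let a path have force $F\in\partial f(y)$ whenever $y\in B$. If $s\ge T_0$ and the radius of $B$ exceeds $C_0(|z(s)|+e)$, then $|z(t)|\le C(|z(s)|+e)$ for all $t\ge s$.*

*(iv) For the accelerated flow with $x_0\neq0$, we have $|\bar z(t)|\ge ct^{-a}$ for $t\ge1$.*

*Proof.* By A1, $g$ is coercive. On each bounded ball, $\langle x,\nabla g(x)\rangle\ge g(x)\ge\mu|x|^2$ for some $\mu>0$.

For the plain scheme, $|\nabla g(x)|^2\le L\langle x,\nabla g(x)\rangle$ gives
$$|x_{k+1}|^2\le|x_k|^2-\delta\langle x_k,\nabla g(x_k)\rangle\le(1-\mu\delta)|x_k|^2,$$
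which proves (i). Parts (ii) and (iii) follow from $|x_{k+1}|\le(1-c\delta)|x_k|+\delta e$. For $\delta=0$ the corresponding inequalities are $(|x|^2)'\le-2\mu|x|^2$ and $|x|'\le-c|x|+e$.

For the accelerated scheme we treat (i)–(iii) together. In (i) let $f=g_0=g$ and $e=0$. In (ii) let $f=g_0=\langle x,Hx\rangle/2$ and $e=0$. In both take $B=\mathbb R^p$ for now. In (iii) let $g_0=\langle x,Hx\rangle/2$ and normalize $f(0)=0$. In each case $f-g_0$ is $e$-Lipschitz on $B$. Put
$$E=f(x)+\tfrac12|v|^2,\qquad P=\langle x,v\rangle,\qquad Q=\tfrac12|v|^2+\tfrac12\langle x,\nabla g_0(x)\rangle .$$

*Step 1: the energy for $h>0$.* Drop the index $k$ and mark step $k+1$ by $+$. Then
$$y=x+bhv,\qquad v^+=bv-hF,\qquad x^+=x+hv^+=y-h^2F.$$
Suppose $x,y,x^+\in B$. Convexity gives $f(y)\le f(x)+bh\langle F,v\rangle$. Smoothness of $g_0$ gives
$$f(x^+)\le f(y)-h^2|F|^2+\tfrac12Lh^4|F|^2+2eh^2|F|.$$
Add $|v^+|^2/2$ and use $Lh^2\le L\delta_0<1$ to obtain
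$$E^+-E\le-\tfrac12(1-b^2)|v|^2-ch^2|F|^2+Ch^2e^2.\tag{5.1}$$

When $e=0$ the energy is nonincreasing. So the population path is bounded uniformly in $\delta$, and in (i) we may replace $B$ by a fixed bounded ball. In all three cases we now have, on $B$,
$$\mu|x|^2\le g_0(x)\le\tfrac L2|x|^2,\qquad|\langle x,\nabla g_0(x)\rangle-2g_0(x)|\le M|x|^{2+\beta},\tag{5.2}$$
with $M=0$ for quadratic $g_0$. When $e=0$ it follows that $|z(t)|\le C|z(s)|$ for all $t\ge s$. Hence it suffices to consider times beyond a large constant $T_0$.

*Step 2: cross terms.* Put $\tau=1-b=\alpha/(k+\alpha-1)$ and $\lambda=\tau/(2h)$. For $t=kh\ge T_0$ with $T_0$ large, we have $\lambda\le\alpha/t$ and $b\ge1/2$. Direct calculation gives
$$P^+-P=-\tau P-h\langle x,F\rangle+h|v^+|^2.\tag{5.3}$$

We use (5.3) twice. First, substitute $x=y-bhv$ to get
$$-h(P^+-P)=h\tau P+h^2\langle y,F\rangle-h^2\big(b^2|v|^2-bh\langle v,F\rangle+h^2|F|^2\big).$$
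The last bracket is at least $|v|^2/8$. Since $\mu|y|\le|\nabla g_0(y)|\le|F|+e$, we have
$$\langle y,F\rangle\le C(|F|^2+e^2),\qquad|z|^2\le C(|F|^2+|v|^2+e^2).$$
Also $h\tau=2\lambda h^2$. For a small fixed $\sigma>0$, (5.1) therefore gives
$$(E-\sigma hP)^+-(E-\sigma hP)\le-\tfrac12(1-b^2)|v|^2-ch^2|z|^2+C\lambda h^2|z|^2+Ch^2e^2.\tag{5.4}$$

Second, we have
$$|F-\nabla g_0(x)|\le Lh|v|+e,\qquad|v^+|^2\le|v|^2+Ch(|z|^2+e^2),$$
as well as $0\le\lambda-\lambda^+\le\lambda\tau/\alpha$ and $|P^+|\le C(|z|^2+e^2)$. With (5.3) these give
$$\lambda^+P^+-\lambda P\le\tfrac\tau2\big(|v|^2-\langle x,\nabla g_0(x)\rangle\big)+C\lambda(\tau+h^2)(|z|^2+e^2)+\tau e|z|.\tag{5.5}$$

Let $\tilde E=E+(\lambda-\sigma h)P$. For $\sigma$ small and $T_0$ large,
$$c|z|^2-Ce^2\le\tilde E\le C(|z|^2+e^2).\tag{5.6}$$
Add (5.4) and (5.5), and use $(1-b^2)/2=\tau-h\lambda\tau$. After enlarging $T_0$ we obtain
$$\tilde E^+-\tilde E\le-\tau Q-ch^2|z|^2+C\lambda\tau|z|^2+\tau e|z|+C(\tau+h^2)e^2.\tag{5.7}$$

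*Step 3: conclusions for $h>0$.* Since $Q\ge c|z|^2$, (5.6) and (5.7) imply, for $T_0$ large,
$$\tilde E^+-\tilde E\le(\tau+h^2)(-c\tilde E+Ce^2),\tag{5.8}$$
where we may take $c(\tau+h^2)\le1$. Thus $\tilde E^+\le\max(\tilde E,Ce^2)$. By (5.6), the bound in (iii) holds as long as the points stay in $B$. If it holds at step $k$, then $|y_k|$ and $|x_{k+1}|$ are at most a constant times $|z(s)|+e$. These points lie in $B$ if $C_0$ is large, so induction proves (iii).

Now let $e=0$. Then (5.8) gives the preliminary decay $|z(t)|\le C(s/t)^c|z(s)|$. By (5.2),
$$Q\ge\tilde E-(\lambda+\sigma h)|z|^2-M|z|^{2+\beta}.$$
Insert this in (5.7) and absorb the term $\tau\sigma h|z|^2=2\sigma\lambda h^2|z|^2$. We obtain
$$\tilde E^+\le\tilde E\exp\{-\tau-ch^2+C\tau(\lambda+M|z|^\beta)\}.$$
Over the steps from $s$ to $t$ we have
$$\sum\tau\ge\alpha\log(t/s)-C,\qquad\sum\tau\lambda\le C,\qquad\sum\tau M|z|^\beta\le CM|z(s)|^\beta\le C.$$
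The third bound uses the preliminary decay, and the fact that either $M=0$ or $z=\bar z$. Hence
$$|z(t)|\le C(s/t)^{\alpha/2}\exp\{-ch(t-s)\}\,|z(s)|.$$
This proves (i) and (ii) with $a=\alpha/2$. In case (b), $h$ is bounded below and $(1+t)/(1+s)\le1+t-s$, so the exponential factor gives every $a$.

*Step 4: $h=0$.* The chain rule for convex functions gives $\dot E=-\alpha|v|^2/t$ almost everywhere. Since $E$ satisfies the bounds (5.6), this proves (iii). It also gives the boundedness statements of Step 1.

For $e=0$ put $\tilde E=E+\alpha P/(2t)$. Then
$$\frac{d\tilde E}{dt}=-\frac\alpha tQ-\frac{\alpha(\alpha+1)}{2t^2}P.$$
For $t\ge T_0$ the right side is at most $-c\tilde E/t$, which gives the preliminary decay. By uniqueness for the ODE on $t>0$, a nonzero path never has $z(t)=0$. For such a path, (5.2) gives
$$\Big|\frac d{dt}\log(t^\alpha\tilde E)\Big|\le C\big(t^{-2}+Mt^{-1}|z|^\beta\big).$$
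The right side has a bounded integral over $[T_0,\infty)$. This proves (i), (ii) and (iv). ∎

**Lemma 5.2.** *Suppose $a\beta>1$. A path driven by $F=A(t)y+f(t)$, with $f$ locally bounded and measurable, satisfies*
$$(1+t)^a|z(t)|\le C\Big(|x(0)|+\int_0^t(1+s)^a|f(s)|\,ds\Big).$$

*Proof.* Write $F=Hy+\{(A-H)y+f\}$. When $h>0$, an extra force $\varphi$ at one step changes the next state by at most $Ch|\varphi|$. Variation of constants and Lemma 5.1(ii) give
$$(1+t)^a|z(t)|\le C|x(0)|+C\int_0^t(1+s)^a\big(|A(s)-H|\,|z(s)|+|f(s)|\big)ds.$$
For the accelerated flow, apply the formula from a time $s_0>0$ and let $s_0\downarrow0$. By Lemma 5.1(i), $|A(s)-H|\le C(1+s)^{-a\beta}$, which is integrable. Gronwall's inequality finishes the proof. ∎

### 5.2 Empirical process estimates

Put $\omega_n(\theta,r)=\sup_{|\vartheta-\theta|\le r}|G_n(\vartheta)-G_n(\theta)|$.

**Lemma 5.3.** *Let $\Theta$ be a closed ball. Then $G_n$ converges weakly in $\ell^\infty(\Theta)$ to a continuous Gaussian field $Z$. For $\theta\in\Theta$ and $0<r\le1$, we have $\mathbb E\,\omega_n(\theta,r)\le Cr^\gamma$. Moreover, if $|\vartheta-\theta|<r$ and $\xi\in\partial\mathcal L^n(\vartheta)$, then*
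$$|\xi-\nabla g(\theta)-\nabla^2g(\theta)(\vartheta-\theta)-\varepsilon G_n(\theta)|\le Cr^{1+\beta}+\varepsilon\,\omega_n(\theta,r).\tag{5.9}$$

*Proof.* We use two results from van der Vaart and Wellner (1996, Theorems 2.5.6 and 2.14.2). Suppose that a class of functions has an envelope of $L^2$ norm at most $m$, and that its $L^2$ bracketing numbers satisfy
$$J=\int_0^m\sqrt{1+\log N_{[\,]}(\eta)}\,d\eta<\infty.$$
Then the class is Donsker, and the expected supremum of its empirical process is at most $CJ$.

For $\eta\le1$, a ball of radius $r$ is covered by $(3/\eta)^p$ balls of radius $\eta r$. By A2, each coordinate of the class $\{\psi(\vartheta;\cdot)-\psi(\theta;\cdot):|\vartheta-\theta|\le r\}$ is covered by that many brackets of size $C(\eta r)^\gamma$. Its envelope has norm at most $Cr^\gamma$. Hence $J\le Cr^\gamma$.

The same covering, applied to $\Theta$, gives the Donsker property. The limit is continuous for its $L^2$ semimetric, which is at most $C|\theta-\vartheta|^\gamma$.

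For (5.9), let $w$ be a unit vector. Monotonicity of the subdifferential, or continuity of the gradient, gives
$$\langle\xi,w\rangle\le\limsup_{s\downarrow0}\langle\nabla g(\vartheta+sw)+\varepsilon G_n(\vartheta+sw),w\rangle\le\langle\nabla g(\vartheta)+\varepsilon G_n(\theta),w\rangle+\varepsilon\,\omega_n(\theta,r).$$
So $|\xi-\nabla g(\vartheta)-\varepsilon G_n(\theta)|\le\varepsilon\,\omega_n(\theta,r)$. Now expand $\nabla g$ at $\theta$. ∎

From now on $\Theta$ is a fixed ball containing the unit neighborhoods of all population paths. For $0<r\le1$ put
$$\Gamma_n(T,r)=Tr^{1+\beta}+\varepsilon\int_0^T\omega_n(Y(s),r)\,ds.$$
Since $Y$ is deterministic, Lemma 5.3 gives
$$\mathbb E\,\Gamma_n(T,r)\le CT(r^{1+\beta}+\varepsilon r^\gamma).\tag{5.10}$$

**Lemma 5.4.** *Suppose $a\beta>1$. There is a constant $C_1$ such that, on the event*
$$\varepsilon\sup_{t\le T}|z_{G_n}(t)|+\Gamma_n(T,r)\le r/C_1,$$
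*we have*
$$\sup_{t\le T}|z^n-\bar z|\le r,\qquad\sup_{t\le T}|z^n-\bar z-\varepsilon z_{G_n}|\le C\,\Gamma_n(T,r).$$

*Proof.* Let $F^n$ be the sample force. The path $X^n-X-\varepsilon\Lambda G_n$ starts at $0$ and is driven by $Ay+f_n$, where
$$f_n=F^n-\nabla g(Y)-A\,(Y^n-Y)-\varepsilon G_n(Y).$$
Suppose $|Y^n-Y|<r$ on $[0,t)$, with $t\le T$. Then (5.9) gives, on that interval,
$$|f_n|\le Cr^{1+\beta}+\varepsilon\,\omega_n(Y,r).\tag{5.11}$$
Lemma 5.2 yields the second bound at time $t$. If $C_1$ is large, it follows that $|z^n(t)-\bar z(t)|$ and $|Y^n(t)-Y(t)|$ are at most $r/2$. Induction when $h>0$, or continuity when $h=0$, extends these bounds to $[0,T]$. ∎

### 5.3 Proof of Theorem 3.1

In all three cases $a\kappa>1$. Put
$$\varrho=\frac{a\kappa-1}{1+a},\qquad\nu=\frac{a\kappa-1}{1+\kappa}.$$
In case (a) we have $\varrho=2\rho$. In cases (b) and (c), choose $a$ so large that $\varrho\ge2\rho$.

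*Step 1: the linear term at large times.* Let $\phi$ be $G_n$ or $Z$, and put $w_\phi=-H^{-1}\phi(0)$. We identify a point with the state having that position and zero velocity. The path $\Lambda\phi-w_\phi$ starts at $-w_\phi$ and is driven by $Ay+f_\phi$, where
$$f_\phi=(A-H)w_\phi+\phi(Y)-\phi(0),\qquad\|f_\phi(t)\|_2\le C(1+t)^{-a\kappa}.\tag{5.12}$$
The bound follows from A1, A2 and Lemma 5.1(i). Since $\nu<a\kappa-1<a$, Lemma 5.2 gives
$$\mathbb E\sup_{t\ge0}(1+t)^\nu|z_\phi(t)-w_\phi|\le C\,\mathbb E\Big(|w_\phi|+\int_0^\infty(1+s)^\nu|f_\phi(s)|\,ds\Big)\le C.\tag{5.13}$$

*Step 2: times up to a power of $n$.* Let $T$ be the first time that is at least $\varepsilon^{-(1+\kappa)/(1+a)}$. Then
$$T\varepsilon^{1+\kappa}\le C\varepsilon^{1+\varrho},\qquad T^{-a}\le\varepsilon^{1+\varrho},\qquad T^{-\nu}\le\varepsilon^\varrho.$$
By (5.13), for a large constant $K$ the event
$$\sup_t|z_{G_n}(t)|\le K/(2C_1),\qquad|w_{G_n}|\le K-1$$
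has probability as close to one as we wish, uniformly in $n$. We work on this event.

By (5.10), $\Gamma_n(T,K\varepsilon)=O_P(\varepsilon^{1+\varrho})=o_P(\varepsilon)$. Lemma 5.4 with $r=K\varepsilon$ gives
$$\sup_{t\le T}|z^n-\bar z-\varepsilon z_{G_n}|=O_P(\varepsilon^{1+\varrho}).\tag{5.14}$$

*Step 3: later times.* Put $\theta_n=\varepsilon w_{G_n}$. Lemma 5.1(i) and (5.13) give
$$\sup_{t\ge T}|\bar z(t)+\varepsilon z_{G_n}(t)-\theta_n|=O_P(\varepsilon^{1+\varrho}).\tag{5.15}$$
With (5.14), this shows that $|z^n(T)-\theta_n|=O_P(\varepsilon^{1+\varrho})$.

Let $B$ be the open ball with center $\theta_n$ and radius $\varepsilon$. Apply (5.9) with $\theta=0$ and $r=K\varepsilon$. For all $\vartheta\in B$ and $\xi\in\partial\mathcal L^n(\vartheta)$,
$$|\xi-H(\vartheta-\theta_n)|\le C(K\varepsilon)^{1+\beta}+\varepsilon\,\omega_n(0,K\varepsilon)=O_P(\varepsilon^{1+\kappa}).$$

With probability tending to one, $\mathcal L^n$ is convex on $B$. Under the second alternative of A3, this follows from the uniform law of large numbers for $\nabla^2\mathcal L^n$ near $0$ and the positive definiteness of $H$.

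Since $0<\varrho<\kappa$, Lemma 5.1(iii), translated to $\theta_n$, applies with probability tending to one. It gives $\sup_{t\ge T}|z^n(t)-\theta_n|=O_P(\varepsilon^{1+\varrho})$. Together with (5.14) and (5.15), this proves (i).

*Step 4: weak convergence.* For fixed $S$, let $\Lambda^S\phi$ equal $\Lambda\phi$ before time $S$ and $w_\phi$ from then on. By Lemma 5.2, $\Lambda^S$ is linear with norm at most $C(1+S)$ on the measurable elements of $\ell^\infty(\Theta)$, uniformly in $\delta$. By (5.13),
$$\mathbb E\sup_t|\Lambda\phi-\Lambda^S\phi|\le C(1+S)^{-\nu}\qquad\text{for }\phi=G_n,\,Z.$$
Bounded Lipschitz functions extend from a subspace with the same bounds. Hence
$$d_{BL}(\Lambda G_n,\Lambda Z)\le C(1+S)\,d_{BL}(G_n,Z)+C(1+S)^{-\nu},$$
where the distance on the right is taken on $\ell^\infty(\Theta)$. That distance tends to zero, because $d_{BL}$ metrizes weak convergence to a separable limit (van der Vaart and Wellner, 1996, Section 1.12). Let $n\to\infty$ and then $S\to\infty$. With (i), this proves (ii).

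The first claim of (iii) follows from (5.13). By (i) and (5.13), $V^n(t_n)=-H^{-1}G_n(0)+o_P(1)$, which gives the second. ∎

### 5.4 Proof of Theorem 3.2

From now on the scheme is the accelerated flow, and $a=\alpha/2$. We need three elementary facts.

**Lemma 5.5.** *Assume A1 and $x_0\ne0$.*

*(i) If $u$ is a curve in a Hilbert space with locally Lipschitz derivative, and $t\ge2\alpha$, then*
$$\sup_{[t,t+1]}|\dot u|\le4\sup_{[t,t+1]}|u|+2\operatorname*{ess\,sup}_{s\in[t,t+1]}\Big|\ddot u+\frac\alpha s\dot u\Big|.$$

*(ii) For large $t$, the set $\{s\in[t/2,t]:|X(s)|\ge ct^{-a}\}$ has measure at least $ct$.*

*(iii) If $u$ is driven by $Au+f$, then*
$$\Omega_u(t):=t^\alpha\big(\langle\dot u,X\rangle-\langle u,\dot X\rangle\big)=\int_0^ts^\alpha\big(\langle u,\nabla g(X)-AX\rangle-\langle f,X\rangle\big)ds.\tag{5.16}$$
*Moreover, $|\Omega_u(t)|\le Ct^a(|u(t)|+|\dot u(t)|)$ and $|\nabla g(X)-AX|\le C|X|^{1+\beta}$.*

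*Proof.* (i) Let $m$ be the left side. Then $m\le|u(t+1)-u(t)|+\operatorname{ess\,sup}|\ddot u|$, and $|\alpha\dot u/s|\le m/2$. Rearranging gives the claim.

(ii) By (i), $\sup|\dot X|\le C\sup|X|$ on each unit interval in $[t/2,t]$. By Lemma 5.1(iv), each such interval contains a point where $|X|\ge2ct^{-a}$. Since $|\dot X|\le Ct^{-a}$ there, we have $|X|\ge ct^{-a}$ on a subinterval of fixed positive length.

(iii) Differentiate, using $(t^\alpha\dot u)'=-t^\alpha(Au+f)$, $(t^\alpha\dot X)'=-t^\alpha\nabla g(X)$ and the symmetry of $A$. The two bounds follow from Lemma 5.1(i) and A1. ∎

**Proof of Theorem 3.2.** Here $Z$ is a single standard normal variable, and $V(\infty)=-Z$. Thus $V(t)-V(\infty)=w(t)Z$, where $w$ is deterministic and
$$\ddot w+\frac\alpha t\dot w+g''(X)w=g''(X)-1.$$
For large $t$ we have $|X|\le1$, and so $g'(X)=X+|X|^{1+\beta}/(2+2\beta)$. Differentiating (5.16) gives
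$$\dot\Omega_w(t)=\tfrac12t^\alpha|X(t)|^{1+\beta}\Big(1-\frac\beta{1+\beta}w(t)\Big).\tag{5.17}$$

Suppose that $w$ is bounded. By Lemma 5.5(i), $\dot w$ is bounded, and hence $\ddot w+w\to0$. By Lemma 5.1(i), $\ddot X+X=o(t^{-a})$. The identity
$$u(t+\pi)+u(t)=\int_0^\pi(\ddot u+u)(t+s)\sin s\,ds$$
then gives $w(t+\pi)+w(t)=o(1)$ and $X(t+\pi)+X(t)=o(t^{-a})$. So the terms containing $w$ in (5.17) cancel to leading order over half a period:
$$\dot\Omega_w(t)+\dot\Omega_w(t+\pi)=t^\alpha|X(t)|^{1+\beta}+o(t^{a-a\beta}).$$
Integrate and use Lemma 5.5(ii). For large $t$,
$$\Omega_w(t)+\Omega_w(t+\pi)\ge ct^{1+a-a\beta}.$$

The left side is $O(t^a)$ by Lemma 5.5(iii). If $a\beta<1$ this is a contradiction, so $w$ and $\operatorname{Var}V=(w-1)^2$ are unbounded.

If $a\beta=1$ and $w\to0$, then $\dot w\to0$ by Lemma 5.5(i). The left side is then $o(t^a)$, which is again a contradiction. ∎

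### 5.5 Proof of Theorem 3.3

Define
$$N_t(u)=\int_0^ts^\alpha\langle\psi(X(s);u)-\psi(0;u),X(s)\rangle\,ds.$$

**Lemma 5.6.** *For large $t$, $\operatorname{Var}N_t(U)\ge ct^{2(1+a-a\gamma)}$.*

*Proof.* By convexity,
$$\langle\psi(x;u)-\psi(0;u),x\rangle\ge D(x;u)\ge0.$$
Put $r=t^{-a}$ and fix $\eta>0$. The annulus $\{cr\le|x|\le Cr\}$ is covered by a number of sets of diameter $\eta r$ that does not depend on $t$. By Lemma 5.5(ii), there are a point $x_*$ in the annulus and a set $S\subset[t/2,t]$, of measure $|S|\ge c_\eta t$, on which $|X(s)-x_*|\le\eta r$.

For $s\in S$,
$$|D(X(s);u)-D(x_*;u)|\le\eta r\sup_{|\theta|\le Cr}|\psi(\theta;u)-\psi(0;u)|.$$
By A2 the right side has $L^2$ norm at most $C\eta r^{1+\gamma}$. By A4, $\|D(x_*;U)\|_2\ge cr^{1+\gamma}$. For a small fixed $\eta$ we therefore get
$$\|N_t(U)\|_2\ge(t/2)^\alpha\Big\|\int_SD(X(s);U)\,ds\Big\|_2\ge ct^{\alpha+1}r^{1+\gamma}=ct^{1+a-a\gamma}.$$
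Finally,
$$0\le\mathbb EN_t(U)=\int_0^ts^\alpha\langle\nabla g(X),X\rangle\,ds\le Ct.$$
This is of smaller order because $\gamma<\beta\le1$. ∎

**Proof of part (i).** Let $W=V-V(\infty)$, which is driven by $AW+f_Z$ with $f_Z$ as in (5.12). Suppose that $\|W(t)\|_2$ is bounded. By (5.16),
$$\Big\|\Omega_W(t)+\int_0^ts^\alpha\langle Z(X)-Z(0),X\rangle\,ds\Big\|_2\le C\int_0^ts^\alpha|X|^{1+\beta}ds\le Ct^{1+a-a\beta}.$$
The Gaussian integral has variance $\operatorname{Var}N_t(U)$. Since $\gamma<\beta$, Lemmas 5.6 and 5.5(iii) give
$$\|W(t)\|_2+\|\dot W(t)\|_2\ge ct^{1-a\gamma}\qquad\text{for large }t.$$

Apply Lemma 5.5(i) in $L^2(\mathbb P)$, and recall that $\|f_Z(t)\|_2\to0$. We obtain
$$\sup_{s\in[t,t+1]}\|W(s)\|_2\ge ct^{1-a\gamma}-o(1).$$
If $a\gamma<1$, this contradicts boundedness. If $a\gamma=1$, it shows that $W$ does not tend to zero in $L^2$. Since $W$ is centered Gaussian, it does not tend to zero in probability either.

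**Proof of part (ii).** Now $a\gamma<1<a\beta$. Define $T$ by $\varepsilon T^{1+a-a\gamma}=1$. Then
$$r_n=T^{-a}=\varepsilon Tr_n^\gamma,\qquad Tr_n^\beta\to0,\qquad\varepsilon/r_n=T^{a\gamma-1}\to0.\tag{5.18}$$

*Upper bound.* Lemma 5.2 and (5.12) give
$$\varepsilon\,\mathbb E\sup_{t\le T}|z_{G_n}(t)|\le C\varepsilon T^{1-a\gamma}=Cr_n.$$
For fixed $K\ge1$, (5.10) and (5.18) give $\mathbb E\,\Gamma_n(T,Kr_n)\le(CK^\gamma+o(1))r_n$. By Markov's inequality and Lemma 5.4,
$$\mathbb P\Big(\sup_{t\le T}|z^n-\bar z|>Kr_n\Big)\le CK^{\gamma-1}+o(1).$$

Outside this event, $|z^n(T)|\le(K+C)r_n$. Let $B$ be the open ball with center $0$ and radius $K'r_n$, where $K'$ is a large multiple of $K$. By (5.9) and (5.18), $|\xi-H\vartheta|=o_P(r_n)$ uniformly over $\vartheta\in B$ and $\xi\in\partial\mathcal L^n(\vartheta)$.

Lemma 5.1(iii) now gives $\sup_{t\ge T}|X^n(t)|\le CKr_n$, outside a further event of vanishing probability. Also $\sup_{t\ge T}|X(t)|\le Cr_n$. Since $\gamma<1$, the upper bound follows.

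*Lower bound.* Fix $\eta\in(0,1)$. Put $r=\eta r_n$ and $\Delta=X^n-X$, and let $\mathcal A_n$ be the event $\{\sup_t|\Delta(t)|<r\}$. The path $\Delta$ is driven by $A\Delta+\varepsilon G_n(X)+f_n$, and (5.11) holds on $\mathcal A_n$. Put
$$S_n=\varepsilon\int_0^Ts^\alpha\langle G_n(X)-G_n(0),X\rangle\,ds=\frac1n\sum_{i=1}^n\{N_T(U_i)-\mathbb EN_T(U)\}.$$
By (5.16),
$$S_n=-\Omega_\Delta(T)+\int_0^Ts^\alpha\langle\Delta,\nabla g(X)-AX\rangle\,ds-\varepsilon\Big\langle G_n(0),\int_0^Ts^\alpha X\,ds\Big\rangle-\int_0^Ts^\alpha\langle f_n,X\rangle\,ds.$$
We bound the four terms on $\mathcal A_n$, using (5.18).

1. Lemma 5.5(i) gives $|\dot\Delta(T)|\le C(r+\varepsilon\sup_\Theta|G_n|)$. Hence $|\Omega_\Delta(T)|\le C\eta+o_P(1)$.

2. The second term is at most $CrT^{1+a-a\beta}=o(1)$ in absolute value.

3. We have $\int_0^Ts^\alpha\nabla g(X)\,ds=-T^\alpha\dot X(T)$ and $HX=\nabla g(X)+O(|X|^{1+\beta})$. So $|\int_0^Ts^\alpha X\,ds|\le CT^a$, and the third term is $O_P(\varepsilon T^a)=o_P(1)$.

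4. Since $\int_0^Ts^\alpha|X|\,ds\le CT^{1+a}$, the fourth term is at most $o(1)+J_n$ in absolute value, where
$$J_n=\varepsilon\int_0^Ts^\alpha|X|\,\omega_n(X,r)\,ds,\qquad\mathbb EJ_n\le C\varepsilon T^{1+a}r^\gamma=C\eta^\gamma.$$

Markov's inequality for $J_n$ now gives
$$\mathbb P(\mathcal A_n)\le\mathbb P(|S_n|\le C\eta^{\gamma/2})+C\eta^{\gamma/2}+o(1).\tag{5.19}$$

By Lemma 5.6, $\operatorname{Var}S_n\ge c$. Boundedness of $\psi$ and A2 give $\|\psi(x;U)-\psi(0;U)\|_3\le C|x|^{2\gamma/3}$ on $\Theta$. Hence $\|N_T(U)\|_3\le CT^{1+a-2a\gamma/3}$.

The Berry–Esseen error for the standardized $S_n$ is therefore at most $C\varepsilon T^{a\gamma}$, which tends to zero. Thus $\mathbb P(|S_n|\le x)\le Cx+o(1)$ for every $x>0$. By (5.19),
$$\limsup_{n\to\infty}\mathbb P\Big(\sup_{t\ge0}|X^n(t)-X(t)|<\eta r_n\Big)\le C\eta^{\gamma/2}.$$
Letting $\eta\downarrow0$ completes the proof. ∎
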